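\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\Fo}{\mathcal{F}}
\newcommand{\Img}{\operatorname{Im}}

\begin{document}

\title{Nonparametric Recovery of the Measurement Scale\\ from Clustered Data in Pre-Post Factorial Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustered pre-post data are usually analyzed by linear mixed models, which need the right measurement scale, or by rank methods, which give up the effects defined on that scale. We show that the dependence among repeated visits can determine the scale. The response is taken to be an unknown strictly increasing function of a random-intercept model whose random-effect and error distributions are both unknown. There is no continuous covariate, and all fixed effects may be zero. If the random effect is non-lattice and the errors satisfy mild conditions, the ranks of three visits per cluster identify the scale up to an affine map, whereas two visits may not. The main result is the minimax rate. We assume twice differentiable densities, with Gaussian-type decay for the random effect and regular exponential tails for the errors. This covers logistic errors but not normal errors. With $n$ clusters of bounded size, the rate is $n^{-1/6}$ up to logarithmic factors, both for the scale on bounded latent intervals and for the fixed effects in interquartile units. A rank estimator attains this rate, although the random-effect density cannot be estimated faster than logarithmically. In the same class we obtain a confidence band for the scale that is valid at every sample size.
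\end{abstract}

\textbf{keywords}: Dependent replicates, Factorial design, Minimax rate, Mixed model, Ranks, Transformation model

\section{Introduction}

In many trials each participant is seen several times before and several times after an intervention. The standard analysis fits a linear mixed model. Its main effects, interaction and intra-cluster correlation refer to the scale on which the response was recorded, and they change when that scale is monotonically transformed. For scores and indices there is seldom a reason to believe that the recorded scale is the one on which the model holds.

Rank methods avoid the difficulty by changing the parameter. Brunner et al.\ (2017) based factorial inference on relative effects. Cui et al.\ (2021) and Harrar and Cui (2021) developed this approach for partially complete clustered data, and Dobler et al.\ (2026) give resampling methods under random missingness. Harrar and Cui report a rank analysis and a mixed-model analysis side by side and regard them as complementary. This raises a basic question. If a mixed model holds on \emph{some} scale, with unspecified distributions, can the ranks find that scale, and how accurately?

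Established methods for an unknown scale use information that such a trial does not supply. Some fix the error distribution (Hedeker and Gibbons, 1994; Hoff and Basu, 2026). Others leave it unknown and reach the rate $n^{-1/2}$ by means of a continuous regressor (Horowitz, 1996; Ye and Duan, 1997; Chiappori et al., 2015). Shifts between finitely many groups cannot always take the place of that regressor. If the shifts are multiples of a common unit, a periodic distortion of the scale preserves them; see Levine (1970). If they are zero, they say nothing about the scale.

The remaining source of information is the dependence within clusters. On a known scale, replicates separate the random effect from the error (Kotlarski, 1967; Li and Vuong, 1998). This is a deconvolution problem, with logarithmic rates when the errors are very smooth (Fan, 1991). On an unknown scale the model is a relative of the post-nonlinear mixtures of Taleb and Jutten (1999), and its copula is the factor copula that Oh and Patton (2017) fit parametrically. The closest identification result is that of Hu and Schennach (2008), who recover a latent structure from three conditionally independent measurements. Their argument inverts smoothing operators, which would again suggest a logarithmic rate. We know of no polynomial rate for the scale when both distributions are unknown.

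We show that the rate is polynomial and find its exponent. Over a class of twice differentiable densities with exponentially tailed errors, which contains the logistic--normal mixed model, the minimax error for the scale lies between constant multiples of
\[
n^{-1/6}(\log n)^{-3}\qquad\text{and}\qquad n^{-1/6}\log n .
\]
The upper bound uses only the ranks of three visits in one cell of the design. The lower bound applies to all estimators and to any bounded number of visits. The main step is an inequality that bounds the distance between two latent marginal distributions by the cube root of the distance between their copulas, up to a logarithm.

Section \ref{sec:example} describes the trial that motivates the problem. Section \ref{sec:model} gives the model and treats identification. The estimator, the inequality and the minimax bounds are in Section \ref{sec:theory}. Section \ref{sec:band} gives a test of fit and a confidence band, and Section \ref{sec:discussion} discusses limitations. The longer proofs are in the Appendix.

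\section{Motivating Example}\label{sec:example}

The Asthma Randomized Trial of Indoor Wood Smoke, as analyzed by Harrar and Cui (2021), has 98 children in three arms. Quality of life was scored at up to four visits in the winter before the intervention and four in the winter after it. Both of their analyses find a time effect and no significant intervention or interaction effect. The details differ, however. For the symptom score, the rank analysis finds a significant change only under placebo, and the mixed model finds one only in the wood-stove arm.

One would like to know whether the recorded score is a suitable scale for the mixed model and, if not, which scale is. When only a time effect is present, the design contains a single nonzero shift, so the cell distributions form a location family on infinitely many inequivalent scales. The repeated visits give a different criterion. On the right scale, the difference between two visits is free of the child's random effect and is therefore independent of a third visit. We study how much such restrictions reveal. The trial serves only as motivation, since its scores have ties and our theorems concern responses without ties.

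\section{Nonparametric Model and Identification}\label{sec:model}

\subsection{Statistical Model}

Let $X_{jlkv}$ be the response of cluster $k$ in group $j=1,\dots,T$, in period $l=1,2$, at visit $v$. The pattern of visits is nonrandom, and a cluster may be missing in one period. We assume
\begin{equation}\label{eq:model}
X_{jlkv}=g(\mu_{jl}+R_{jk}+\epsilon_{jlkv}),\qquad \mu_{11}=0,
\end{equation}
where the $R_{jk}\sim\Lambda$ and $\epsilon_{jlkv}\sim F$ are mutually independent. The function $g$ is strictly increasing and otherwise arbitrary. Its inverse $h$ is called the \emph{scale}. All of $g$, $\bm\mu=(\mu_{jl})$, $\Lambda$ and $F$ are unknown.

Write $Y_v=R+\epsilon_v$, $v=1,2,3$, for three latent responses of one cluster in cell $(1,1)$. Let $G$ be their common distribution function, and let $\Cop$ be their copula, the distribution function of $(G(Y_1),G(Y_2),G(Y_3))$. The observed responses have the same copula. If $H$ is their marginal distribution function, then $h=G^{-1}\circ H$. Finding the scale therefore amounts to finding $G$ from $\Cop$.

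The following assumptions are used for the rates. They are not needed for identification.

\begin{assumption}\label{as:design}
Each cell $(j,l)$ is observed in at least $n$ clusters, and at least $n$ clusters have three or more visits in cell $(1,1)$. There are at most $N_0n$ clusters, each with at most $M$ observations.
\end{assumption}

\begin{assumption}\label{as:class}
We have $|\mu_{jl}|\le A$ for a fixed $A>0$. The pair $\theta=(\lambda,f)$ of densities of $\Lambda$ and $F$ belongs to the following class $\Theta_B$. The density $f$ is positive, $\lambda$ and $\ell=\log f$ have locally absolutely continuous derivatives, and, almost everywhere,
\begin{enumerate}
\item[(a)] $\max\{\lambda(r),|\lambda'(r)|,|\lambda''(r)|\}\le Be^{-r^2/B}$;
\item[(b)] $f(z)\le Be^{-|z|/B}$, $\ |\ell'(z)|\le B$ and $|\ell''(z)|\le B/(1+z^2)$.
\end{enumerate}
In addition, $G(-1)=1/4$ and $G(1)=3/4$.
\end{assumption}

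The last condition fixes the origin and unit of the scale, so that $\mu_{jl}$ is an effect in units of half the latent interquartile range. Condition (b) says that the error tails are exponential, with limiting slopes of $\ell$ at $\pm\infty$. It excludes normal errors. Symmetry and unimodality are not required, and the characteristic function of $f$ may have zeros.

Let $\theta_0=(\lambda_0,f_0)$ consist of a standard normal random effect and a standard logistic error, both divided by the upper quartile of their sum. This is a latent model of cumulative logit type, and $\theta_0\in\Theta_B$ for large $B$. We write $G_\theta$, $\Cop_\theta$ and $\rho_\theta=\operatorname{Corr}(Y_1,Y_2)$ when the dependence on $\theta$ matters.

\subsection{Identification of the Scale}

Call $F$ \emph{regular} if it is continuous and strictly increasing on $\R$ and its characteristic function vanishes on no interval. Normal and Gumbel distributions are regular. So are all error distributions in $\Theta_B$, because their characteristic functions are analytic. Call $\Lambda$ \emph{lattice} if it is concentrated on a set $r_0+b\mathbb Z$ with $b>0$. The operator argument for part (a) below is a symmetric version of the one in Hu and Schennach (2008).

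\begin{theorem}\label{thm:id}
\begin{enumerate}
\item[(a)] Let $(\Lambda,F)$ and $(\tilde\Lambda,\tilde F)$ have regular error distributions and the same copula for three visits. If $\Lambda$ is not lattice, then $\tilde G^{-1}\circ G$ is affine.
\item[(b)] Statement (a) is false for two visits.
\item[(c)] If $\Lambda$ is lattice, a random-intercept model also holds on a scale that is not an affine function of $h$, for any number of visits in one cell.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For bounded measurable $a$ on $[0,1]$, put $Pa(r)=E\,a(G(r+\epsilon))$, and define $\tilde P$ likewise. If $\xi\in L^2(\Lambda)$ is orthogonal to every $Pa$, the convolution of the signed measure $\xi\,d\Lambda$ with $F$ is zero. Regularity then gives $\xi=0$. Thus $P$ has dense range, and so does $\tilde P$.

The inner products $\langle Pa,Pb\rangle$ and $\langle Pa\cdot Pb,Pc\rangle$ are determined by the copula. The first fact shows that $Pa\mapsto\tilde Pa$ extends to a unitary map $V:L^2(\Lambda)\to L^2(\tilde\Lambda)$ with $V1=1$. The second shows that $V(Pa\cdot\xi)=\tilde Pa\cdot V\xi$ for all $\xi$. Hence $E\prod_i Pa_i(R)=E\prod_i\tilde Pa_i(\tilde R)$ for every finite product.

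Taking indicator functions, we see that the bounded sequences $F(G^{-1}(u)-R)$ and $\tilde F(\tilde G^{-1}(u)-\tilde R)$, indexed by rational $u\in(0,1)$, have the same law. Put $\psi=\tilde G^{-1}\circ G$. For $\Lambda$-almost every $r$ there is therefore an $\tilde r$ such that
\[
\psi(r+z)=\tilde r+\tilde F^{-1}(F(z))\qquad\text{for all }z .
\]
The set of $b$ for which $\psi(\cdot+b)-\psi$ is constant is a closed subgroup of $\R$. It contains the difference of any two such values of $r$, so it equals $\R$. Since $\psi$ is continuous, it is affine.

(b) Let $c=1-e^{-1}$, let $P(J=j)=c^j/j$ for $j\ge1$, and take $R=\log J$ and $F(z)=\exp(-e^{-z})$. Then $R$ is not lattice, and
\[
P(Y_1\le y_1,Y_2\le y_2)=-\log\{1-cF(y_1)F(y_2)\}.
\]
The copula is $-\log\{1-(1-e^{-u_1})(1-e^{-u_2})/c\}$. This is a Frank copula, and its law is invariant under $(u_1,u_2)\mapsto(1-u_1,1-u_2)$ (Frank, 1979). So the model with random effect $-R$ and errors $-\epsilon_v$ has the same bivariate copula. However, $Y_1$ has an exponential right tail and a doubly exponential left tail. No increasing affine map takes its law to that of $-Y_1$.

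(c) Let $\psi(y)=y+(b/7)\sin(2\pi y/b)$. This function is increasing, and $\psi(R+\epsilon_v)=(R-r_0)+\psi(r_0+\epsilon_v)$.
\end{proof}

\section{Asymptotic Theory}\label{sec:theory}

\subsection{Estimator of the Scale and the Effects}

Take the first three visits of $n$ clusters in cell $(1,1)$, and call them $X_{kv}$. Let $\widehat H$ be the normalized empirical distribution function of these $3n$ values, that is, the mean of its left- and right-continuous versions. Define
\[
\widehat\Cop(u_1,u_2,u_3)=\frac1n\sum_{k=1}^n\prod_{v=1}^3 1\{\widehat H(X_{kv})\le u_v\},
\qquad
\widehat\theta\in\arg\min_{\theta\in\Theta_B}\|\Cop_\theta-\widehat\Cop\|_\infty .
\]
A minimizer exists because $\Theta_B$ is compact (Appendix \ref{app:prelim}). We fix one for each of the finitely many possible values of $\widehat\Cop$. The estimators are
\[
\widehat h=G_{\widehat\theta}^{-1}\circ\widehat H,\qquad
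\widehat\mu_{jl}=\widehat h(\widehat x_{jl})-1,\qquad
\widehat\rho=\rho_{\widehat\theta},
\]
where $\widehat x_{jl}$ is the upper-quartile order statistic of the first visits in cell $(j,l)$. Quantile functions are set to $-\infty$ on $(-\infty,0]$ and to $+\infty$ on $[1,\infty)$. The fitted scores $\widehat h(X_{jlkv})$, as well as $\widehat{\bm\mu}$ and $\widehat\rho$, depend only on the ranks of the data.

\subsection{Stability of the Latent Distribution}

\begin{theorem}\label{thm:stab}
There is a constant $C$, depending only on $B$, such that for all $\theta,\tilde\theta\in\Theta_B$,
\[
\|G_\theta-G_{\tilde\theta}\|_\infty\le C\,\delta^{1/3}\log(e/\delta),
\qquad\text{where }\delta=\|\Cop_\theta-\Cop_{\tilde\theta}\|_\infty .
\]
The right side is read as zero when $\delta=0$.
\end{theorem}

The proof is in Appendices \ref{app:prelim}--\ref{app:stab}. The idea is as follows. Let $\varphi$ be the characteristic function of the error. On the right scale, $E(e^{itY}\mid R)=e^{itR}\varphi(t)$ lies on a circle of radius $\beta=|\varphi(t)|$ about the origin. For large $t$ it runs around this circle rapidly as $R$ varies. A wrong scale adds a slowly varying function of $R$ and so displaces the center. Third moments, which three visits provide, locate the center to within about $\delta/\beta^2$. The displacement also cannot be much larger than $\beta$. The smaller of these two bounds is at most $\delta^{1/3}$, however small $\varphi(t)$ may be. This is why deconvolution is avoided.

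The remaining frequencies are handled by compactness and linearization, a strategy familiar from finite mixtures (Chen, 1995; Heinrich and Kahn, 2018). The exponent $1/6$ also occurs in the latter paper, for two-component mixtures, where it likewise comes from matching two moments.

\subsection{Minimax Rate}

Fix $L\ge1$, and measure the error of an estimated scale by
\[
\|\widehat h-h\|_L=\sup_{|y|\le L}|\widehat h(g(y))-y| .
\]

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:design} and \ref{as:class}, uniformly in $(g,\bm\mu,\theta)$,
\[
\|\widehat h-h\|_L+\max_{j,l}|\widehat\mu_{jl}-\mu_{jl}|=O_P(n^{-1/6}\log n),
\qquad
|\widehat\rho-\rho_\theta|=O_P\{n^{-1/6}(\log n)^3\}.
\]
\end{theorem}

\begin{proof}
Let $\Cop_n$ be the empirical distribution function of the $n$ unobserved triples $(G(Y_{kv}))_{v\le3}$, and let $\Delta_n=\|\Cop_n-\Cop_\theta\|_\infty$. By Kiefer (1961), $P(\sqrt n\Delta_n>x)\le Ce^{-cx^2}$, with constants depending only on the dimension. Averaging the three marginals gives $|\widehat H(g(y))-G(y)|\le\Delta_n$ for all $y$. A copula is 1-Lipschitz in each argument, so
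\begin{equation}\label{eq:cop}
\|\widehat\Cop-\Cop_\theta\|_\infty\le4\Delta_n,\qquad
\|\Cop_{\widehat\theta}-\Cop_\theta\|_\infty\le8\Delta_n .
\end{equation}
Theorem \ref{thm:stab} now gives $\sup_y|\widehat H(g(y))-G_{\widehat\theta}(y)|=O_P(n^{-1/6}\log n)$. By \eqref{eq:p} below, the density of $G_{\widehat\theta}$ is uniformly bounded away from zero on $[-L-1,L+1]$. This proves the bound for $\widehat h$.

The latent sample quartile $h(\widehat x_{jl})$ is computed from at least $n$ independent observations, so it equals $\mu_{jl}+1+O_P(n^{-1/2})$. The bound for $\widehat h$ with $L=A+2$ then gives the bound for $\widehat{\bm\mu}$.

Finally, $\operatorname{Cov}(Y_1,Y_2)=\iint\{\Cop_\theta(G(x),G(y),1)-G(x)G(y)\}\,dx\,dy$. Throughout $\Theta_B$ the integrand is at most $Ce^{-\max(|x|,|y|)/B}$ in absolute value. Replacing $\theta$ by $\widehat\theta$ changes it uniformly by $O_P(n^{-1/6}\log n)$. Splitting the integral at $\max(|x|,|y|)=B\log n$ gives the stated order for the covariance. The same argument applies to the variance, which is bounded away from zero because the quartiles are $\pm1$.
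\end{proof}

The bounds for $\widehat h$ and $\widehat\rho$ use model \eqref{eq:model} only in cell $(1,1)$. The other cells, and the dependence between periods, may be arbitrary for these two conclusions.

\begin{theorem}\label{thm:lower}
There is a $B_0$ such that the following holds for $B\ge B_0$ and every design satisfying Assumption \ref{as:design}. Fix an integer array $\bm\nu=(\nu_{jl})$ with $\nu_{11}=0$. For some $c>0$ and all large $n$,
\[
\inf_{\bar h}\ \sup\ P\big\{\|\bar h-h\|_L\ge c\,n^{-1/6}(\log n)^{-3}\big\}\ge\frac13 .
\]
The infimum is over all estimators, whether or not they are based on ranks. The supremum is over the parameters satisfying Assumption \ref{as:class} for which $\bm\mu$ is a real multiple of $\bm\nu$. If $\bm\nu\ne\bm0$, the same bound holds for $\max_{j,l}|\bar\mu_{jl}-\mu_{jl}|$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Theorems \ref{thm:upper} and \ref{thm:lower} show that the minimax exponent is $1/6$ for every fixed $M\ge3$. The choice $\nu_{j1}=0$, $\nu_{j2}=1$ is the pure time effect of Section \ref{sec:example}. The same construction shows that $\lambda$ cannot be estimated uniformly, in supremum norm, faster than $(\log n)^{-2}$, even if it is known to be symmetric about zero.

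\section{Test Statistic and Confidence Band}\label{sec:band}

The constant in Theorem \ref{thm:stab} is not explicit, but inference does not require it. For $0<\alpha<1/2$, put
\[
e_n=\Big\{\frac{\log(2n^3/\alpha)}{2n}\Big\}^{1/2}+\frac3n,\qquad
\mathcal S_n=\{\theta\in\Theta_B:\|\Cop_\theta-\widehat\Cop\|_\infty\le4e_n\}.
\]
Consider the hypothesis that cell $(1,1)$ follows a random-intercept model from $\Theta_B$ on some scale. We reject it if the statistic $\|\Cop_{\widehat\theta}-\widehat\Cop\|_\infty$ exceeds $4e_n$, that is, if $\mathcal S_n$ is empty. Otherwise we report the band
\[
\mathcal B_n(x)=\Big[\inf_{\theta\in\mathcal S_n}G_\theta^{-1}\{\widehat H(x)-e_n\},\
\sup_{\theta\in\mathcal S_n}G_\theta^{-1}\{\widehat H(x)+e_n\}\Big].
\]

\begin{theorem}\label{thm:band}
Let Assumptions \ref{as:design} and \ref{as:class} hold.
\begin{enumerate}
\item[(a)] For every $n$ there is an event of probability at least $1-\alpha$ on which the test does not reject and $y\in\mathcal B_n(g(y))$ for all $y$. On this event, for large $n$, the width of the band over $|y|\le L$ is at most $Cn^{-1/6}(\log n)^{7/6}$, where $C$ depends only on $B$, $L$ and $\alpha$.
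\item[(b)] Let $B\ge B_0$, and take any band that covers the scale over $|y|\le L$ with probability at least $1-\alpha$ throughout the model. Suppose that $\theta=\theta_0$, $\bm\mu=\bm0$ and $g(y)=y$. For some $c>0$ and all large $n$, the maximal width of the band is at least $c\,n^{-1/4}(\log n)^{-3}$ with probability at least $1/2-\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Hoeffding's inequality at the $n^3$ points of $\{1/n,\dots,1\}^3$, and use monotonicity between them. This gives $P(\Delta_n\le e_n)\ge1-\alpha$. On this event $\theta\in\mathcal S_n$ by \eqref{eq:cop}, and $|\widehat H(g(y))-G(y)|\le e_n$, so the band covers. Every member of $\mathcal S_n$ then has a copula within $8e_n$ of the true one. Theorem \ref{thm:stab} and \eqref{eq:p} give the width. Part (b) is proved in Appendix \ref{app:lower}.
\end{proof}

By part (b), a valid band of width $n^{-1/2}$ is unavailable even when the data come from the logistic--normal model.

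\section{Discussion and Conclusion}\label{sec:discussion}

Rank methods for clustered data treat the dependence between visits as a nuisance that enters the covariance matrix. In a random-intercept model, the same dependence carries the information needed to pass from an ordering to an interval scale. Under the conditions above, three visits suffice, without a covariate or a parametric distribution. The standardized effects and the intra-cluster correlation then become functions of the rank information. The cost is substantial: the minimax rate for the scale is essentially $n^{-1/6}$, and no bounded number of further visits changes the exponent.

The results have limits. The three visits must be independent and identically distributed given the random effect, which excludes serial correlation. Theorem \ref{thm:id} covers normal errors, but Theorem \ref{thm:stab} does not, and their rate remains open. The counterexample for two visits has a discrete random effect, so it does not settle identification from pairs within $\Theta_B$. Responses with ties are outside the model. We have proved no lower bound for $\rho$, which may be estimable faster than the scale. Finally, the estimator requires $B$ and a nonconvex minimization, and we have not studied its computation or its small-sample behavior.

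\appendix
\section{Appendix}

\subsection{Preliminaries}\label{app:prelim}

In this subsection and the next, constants depend only on $B$. We write $\Fo a(t)=\int e^{itx}a(x)\,dx$.

Let $p=\lambda*f$ be the density of $G$. Since $|\ell'|\le B$, the ratio $f(y-r)/f(y)$ lies between $e^{-B|r|}$ and $e^{B|r|}$. Hence $p/f$ is bounded above and below. The tail bound and $\int f=1$ give $f(0)\ge c$. It follows that
\begin{equation}\label{eq:p}
ce^{-B|y|}\le p(y)\le Ce^{-|y|/B},\qquad
|f^{(j)}(y-r)|\le Ce^{B|r|}p(y)\quad(j=0,1,2).
\end{equation}
By the Arzel\`a--Ascoli theorem, every sequence in $\Theta_B$ has a subsequence along which $\lambda,\lambda',\ell,\ell'$ converge locally uniformly. The limit lies in $\Theta_B$. By dominated convergence the densities converge in $L^1$, so $G$ and $\Cop$ converge uniformly. This is the compactness that we use.

Fix $\theta,\tilde\theta\in\Theta_B$. If $\delta=0$, Theorem \ref{thm:id}(a) and the common quartiles give $G=\tilde G$. Suppose then that $\delta>0$, and put
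\[
\delta_*=\delta\log^3(e/\delta),\qquad \psi=\tilde G^{-1}\circ G,\qquad D=\tilde G-G,\qquad \eta=\|D\|_2 .
\]
Expectations refer to the model $\theta$, and $\varphi=\Fo f$.

Let $k(x,r)$ be the mean of $f(y-r)/p(y)$, with weight $p(y)$, over $y$ between $x$ and $\psi^{-1}(x)$. If these points coincide, take the value at $y=x$. Since $G(\psi^{-1}(x))=\tilde G(x)$,
\[
F(\psi^{-1}(x)-r)-F(x-r)=D(x)k(x,r),\qquad Ek(x,R)=1,\qquad |\partial_r^jk(x,r)|\le Ce^{B|r|}\quad(j\le2).
\]
Integration by parts gives the exact decomposition
\begin{equation}\label{eq:Z}
Z_t(r):=Ee^{it\psi(r+\epsilon)}=e^{itr}\varphi(t)-it\,w_t(r),\qquad
w_t(r)=\int e^{itx}D(x)k(x,r)\,dx ,
\end{equation}
and $Ew_t(R)=\Fo D(t)$. Define
\[
N(t)^2=\sum_{j=0}^2\int|\partial_r^jw_t(r)|^2e^{-4B|r|}\,dr .
\]
Plancherel's theorem and the Sobolev inequality on unit intervals give
\begin{equation}\label{eq:N}
\int N(t)^2dt\le C\eta^2,\qquad |w_t(r)|+|\partial_rw_t(r)|\le Ce^{2B|r|}N(t).
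\end{equation}

The characteristic function of $(\psi(Y_v))_{v\le3}$ is $\Phi(t_1,t_2,t_3)=E\prod_vZ_{t_v}(R)$. That of the latent triple under $\tilde\theta$ is $\tilde\Phi(t_1,t_2,t_3)=\Fo\tilde\lambda(t_1+t_2+t_3)\prod_v\tilde\varphi(t_v)$. Both triples have marginals $\tilde G$, and their joint distribution functions differ by at most $\delta$. Multiply each $e^{it_vy}$ by a piecewise linear cutoff that equals one for $|y|\le B\log(e/\delta)$ and vanishes one unit further out. By \eqref{eq:p}, this changes each expectation by $O(\delta)$. Integrating by parts in all three coordinates then yields
\begin{equation}\label{eq:cf}
|\Phi(t_1,t_2,t_3)-\tilde\Phi(t_1,t_2,t_3)|\le C\delta_*\prod_v(1+|t_v|).
\end{equation}
With $\sigma=s+t$, define
\begin{equation}\label{eq:I}
I(s,t,v)=\Phi(s,t,v)\,\Phi(\sigma,0,-\sigma)-\Phi(s,t,-\sigma)\,\Phi(\sigma,0,v).
\end{equation}
The same expression formed from $\tilde\Phi$ is identically zero. Thus \eqref{eq:cf} gives $I=O(\delta_*)$ on bounded sets, and $|I(t,-t,t)|\le C|t|^3\delta_*$ for $|t|\ge1$.

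\subsection{High Frequencies}

\begin{lemma}\label{lem:high}
For $|t|\ge1$, $\ |\Fo D(t)|\le C|t|^{-4/3}\{N(t)+\delta_*^{1/3}\}$.
\end{lemma}

\begin{proof}
Write $Z=Z_t(R)=z+W$, where $z=e^{itR}\varphi(t)$ and $W=-it\,w_t(R)$. Put
\[
\beta=|\varphi(t)|,\qquad x=|t|\{N(t)+\delta_*^{1/3}\}.
\]
Let $Q(R)$ be a product of $j\le3$ factors, each equal to $W$ or $\overline W$. By \eqref{eq:N}, Assumption \ref{as:class}(a) and the Cauchy--Schwarz inequality, $\int|Q\lambda|+\int|(Q\lambda)''|\le Cx^j$. Two integrations by parts give $|E\,e^{iltR}Q(R)|\le Ct^{-2}x^j$ for every integer $l\ne0$.

Since $|Z|^2=\beta^2+\bar zW+z\overline W+|W|^2$, we have
\begin{align*}
I(t,-t,t)&=E|Z|^2Z-E|Z|^2\,EZ\\
&=\beta^2EW+E\big(z^2\overline W+2z|W|^2+\bar zW^2+|W|^2W\big)
-E\big(\bar zW+z\overline W+|W|^2\big)\,E(z+W)\\
&=\beta^2EW+O(t^{-2}\beta^2x+t^{-2}\beta x^2+x^3).
\end{align*}
Using $\beta x^2\le\beta^2x+x^3$ and $|I(t,-t,t)|\le Cx^3$, we obtain
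\begin{equation}\label{eq:one}
\beta^2|EW|\le C(t^{-2}\beta^2x+x^3).
\end{equation}

On the other hand, $\psi(Y_1)\sim\tilde G$, so $EW=\Fo\tilde\lambda(t)\tilde\varphi(t)-\Fo\lambda(t)\varphi(t)$. Both $\Fo\lambda$ and $\Fo\tilde\lambda$ are $O(t^{-2})$. By \eqref{eq:cf} and the boundedness of $\delta_*$,
\[
|\tilde\varphi(t)|^2=\tilde\Phi(t,-t,0)\le E|Z|^2+Ct^2\delta_*\le C(\beta+x)^2 .
\]
Therefore
\begin{equation}\label{eq:two}
|EW|\le Ct^{-2}(\beta+x).
\end{equation}
Use \eqref{eq:two} if $\beta\le|t|^{2/3}x$, and \eqref{eq:one} otherwise. In both cases $|EW|\le C|t|^{-4/3}x$. Since $|EW|=|t|\,|\Fo D(t)|$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}\label{app:stab}

Lemma \ref{lem:high}, \eqref{eq:N} and Fourier inversion give $\|D\|_\infty\le C(\eta+\delta_*^{1/3})$. It remains to prove that $\eta\le C\delta_*^{1/3}$.

Suppose instead that there are pairs $(\theta_m,\tilde\theta_m)$ with $\delta_{*m}=o(\eta_m^3)$. Quantities formed from these pairs carry the index $m$. Pass to a subsequence along which both parameters converge. From now on, $\lambda,f,\ell,p,\varphi$ and $E$ refer to the limit of $\theta_m$. Since $\eta_m$ is bounded, $\delta_m\to0$. The two limits thus have the same copula, and hence the same $G$. Consequently $\eta_m\to0$, and $\psi_m^{-1}(x)\to x$ locally uniformly.

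Put $d_m=D_m/\eta_m$, so that $\|d_m\|_2=1$. We will show that $\|d_m\|_2\to0$, a contradiction. By Lemma \ref{lem:high} and \eqref{eq:N},
\begin{equation}\label{eq:tight}
\int_{|t|>K}\big(|\Fo d_m|+|\Fo d_m|^2\big)\,dt\le CK^{-1/3}\qquad(K\ge1).
\end{equation}
So the $d_m$ are uniformly bounded and equicontinuous. Along a further subsequence, $d_m\to d$ locally uniformly, and $d(\pm1)=0$.

\medskip\noindent\emph{Step 1: linearization.}
Since $|D_m(x)|\le Ce^{-|x|/B}$, splitting at $|x|=B\log(1/\eta_m)$ gives
\begin{equation}\label{eq:sup}
|w_{m,t}(r)|\le Ce^{B|r|}\|D_m\|_1\le Ce^{B|r|}\eta_m\sqrt{\log(1/\eta_m)} .
\end{equation}
Write $Z_{m,t}(r)=e^{itr}\{\varphi_m(t)+\zeta_t(r)\}$, where $\zeta_t(r)=-it\,e^{-itr}w_{m,t}(r)$. Omitting the index $m$ on $Z$, we can write \eqref{eq:I} as
\[
I_m(s,t,v)=E_m\big[Z_v\{Z_sZ_t\,E_m|Z_\sigma|^2-Z_\sigma\,E_m(Z_sZ_tZ_{-\sigma})\}\big].
\]
The expression in braces has no term of order zero in $\zeta$. Its linear term is $e^{i\sigma R}\varphi_m(-\sigma)(S-E_mS)$, where
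\[
S=\varphi_m(\sigma)\{\varphi_m(t)\zeta_s+\varphi_m(s)\zeta_t\}-\varphi_m(s)\varphi_m(t)\zeta_\sigma .
\]
For bounded $(s,t,v)$, the terms of higher order contribute $O(\eta_m^2\log(1/\eta_m))$ by \eqref{eq:sup}, while $I_m=O(\delta_{*m})$. Put $c_{m,\xi}(r)=e^{i\xi r}-E_me^{i\xi R}$, and let $c_\xi$ be its limit. We conclude that
\begin{equation}\label{eq:lin}
\varphi_m(v)\,\varphi_m(-\sigma)\,E_m\{S(R)\,c_{m,\sigma+v}(R)\}=O(\eta_m^{3/2}),
\end{equation}
uniformly on bounded sets of $(s,t,v)$.

\medskip\noindent\emph{Step 2: the local limit is zero.}
Let $u=d/p$. This function is continuous and grows at most exponentially. Fix $\xi\in\R$. Then $E_m\{\zeta_t(R)c_{m,\xi}(R)\}=-it\,\eta_m\Fo q_m(t)$, where
\[
q_m(z)=\int d_m(z+r)\,k_m(z+r,r)\,c_{m,\xi}(r)\,\lambda_m(r)\,dr .
\]
The $q_m$ are bounded in $L^2$ by Minkowski's inequality. Since $k_m(z+r,r)\to f(z)/p(z+r)$, they converge pointwise, and hence weakly in $L^2$, to
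\[
q(z)=f(z)\,E\{u(z+R)c_\xi(R)\}.
\]
Take $v=\xi-\sigma$ in \eqref{eq:lin}, divide by $\eta_m$, and pass to the weak limit on bounded sets of $(s,t)$. The zeros of $\varphi$ are isolated. It follows that $b(t)=t\,\Fo q(t)/\varphi(t)$ satisfies
\[
b(s)+b(t)=b(s+t)\qquad\text{for almost all }(s,t).
\]
A function with this property agrees almost everywhere with an additive function (Jurkat, 1965; de Bruijn, 1966). Here that function is measurable, and therefore linear. So $q$ is a constant multiple of $f$, and $E[\{u(z+R)-u(R)\}c_\xi(R)]=0$ for all $z$.

This holds for every $\xi$. By uniqueness of Fourier transforms, $u(z+r)-u(r)$ does not depend on $r$ in the open set $\{\lambda>0\}$. Hence $u(\cdot+a)-u$ is constant for all small $a$, and $u$ is affine. As $u(\pm1)=0$, we get $d=0$.

\medskip\noindent\emph{Step 3: no mass escapes to infinity.}
By Assumption \ref{as:class}(b), the limits $\gamma_\pm=-\ell'(\pm\infty)$ exist, and $\gamma_-<0<\gamma_+$. The uniform bound on $\ell_m''$ gives $\ell_m'(y)\to-\gamma_\pm$ as $m\to\infty$ and $y\to\pm\infty$ jointly. By \eqref{eq:p}, $\psi_m^{-1}(x)\to\pm\infty$ as $x\to\pm\infty$, uniformly in $m$. In the same joint limit, therefore,
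\[
k_m(x,r)\to k^\pm(r):=e^{\gamma_\pm r}/Ee^{\gamma_\pm R}.
\]
Let $d_m^\pm(x)=d_m(x)1\{\pm x>0\}$ and $A_m^\pm=\Fo d_m^\pm$. By Step 2, $d_m\to0$ locally uniformly. Plancherel's theorem and dominated convergence then give
\begin{equation}\label{eq:far}
E_m\int\big|\eta_m^{-1}w_{m,t}(R)-A_m^+(t)k^+(R)-A_m^-(t)k^-(R)\big|^2dt\to0 .
\end{equation}

Choose $v_0>0$ with $|\varphi_m|\ge1/2$ on $[-v_0,v_0]$ for all $m$. Let $\chi_m=\overline{\varphi_m}/|\varphi_m|$, which is defined off a discrete set. At $s=-t$ we have $\sigma=0$ and
\[
S(r)=2t\,|\varphi_m(t)|\,\Img\{\chi_m(t)e^{-itr}w_{m,t}(r)\}.
\]
Fix $K$, and let $\mathcal N_m=\{t:|t|\le K,\ |t\varphi_m(t)|\le\eta_m^{1/4}\}$. For $t\in[-K,K]\setminus\mathcal N_m$ and $|v|\le v_0$, \eqref{eq:lin} gives
\begin{equation}\label{eq:im}
\eta_m^{-1}E_m\big[\Img\{\chi_m(t)e^{-itR}w_{m,t}(R)\}\,c_{m,v}(R)\big]=O(\eta_m^{1/4}).
\end{equation}

The set $\mathcal N_m$ is negligible. Indeed, the functions $t\varphi_m(t)$ are holomorphic on $|\Img t|<1/B$ and converge locally uniformly to $t\varphi(t)\not\equiv0$. Take a rectangle in this strip that surrounds $[-K,K]$ and has no zero of the limit on its boundary. By Hurwitz's theorem, for large $m$ there is a fixed number $J\ge1$ of zeros $z_{m1},\dots,z_{mJ}$ inside. The minimum principle gives $|t\varphi_m(t)|\ge c\prod_j|t-z_{mj}|$ there. So $\mathcal N_m$ has measure $O(\eta_m^{1/(4J)})$. By \eqref{eq:sup}, the left side of \eqref{eq:im} is $O(\sqrt{\log(1/\eta_m)})$ everywhere. It therefore tends to zero in $L^2[-K,K]$, uniformly in $|v|\le v_0$.

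For continuous functions $a$ of at most exponential growth, define a seminorm by
\[
[a]^2=\int_{-v_0}^{v_0}|E\{a(R)c_v(R)\}|^2dv .
\]
The expectation is an entire function of $v$, so $[a]=0$ only if $a$ is constant on $\{\lambda>0\}$. Put
\[
a_{m,t}(r)=\Img\big[\chi_m(t)e^{-itr}\{A_m^+(t)k^+(r)+A_m^-(t)k^-(r)\}\big].
\]
The preceding paragraph, \eqref{eq:far} and the dominated convergence of $\lambda_m$ to $\lambda$ give
\begin{equation}\label{eq:semi}
\int_{-K}^K[a_{m,t}]^2\,dt\to0 .
\end{equation}

We now consider three ranges of $t$. Fix a small $\tau>0$.

For $t\ne0$, the five functions $1$, $e^{\gamma_\pm r}\cos tr$ and $e^{\gamma_\pm r}\sin tr$ are linearly independent on every interval. By compactness, $|A_m^+(t)|+|A_m^-(t)|\le C_{\tau,K}[a_{m,t}]$ for $\tau\le|t|\le K$.

For $|t|\le\tau$ we have $\chi_m(t)e^{-itr}=1+O(\tau(1+|r|))$. Since $1,k^+,k^-$ are linearly independent on every interval,
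\[
|\Img A_m^+(t)|+|\Img A_m^-(t)|\le C[a_{m,t}]+C\tau\{|A_m^+(t)|+|A_m^-(t)|\},
\]
where $C$ does not depend on $\tau$.

For $|t|>K$, recall that a bounded family in $L^2$ has Fourier transforms with uniformly small $L^2$ tails exactly when it is uniformly continuous under translation in $L^2$. The $d_m$ have this property by \eqref{eq:tight}. So do the $d_m^\pm$, because
\[
\|d_m^\pm(\cdot+a)-d_m^\pm\|_2\le\|d_m(\cdot+a)-d_m\|_2+\|d_m\|_\infty|a|^{1/2}.
\]

Combine the three ranges with \eqref{eq:semi}. Letting $m\to\infty$, and then $\tau\to0$ and $K\to\infty$, we get $\|\Img A_m^\pm\|_2\to0$. But $d_m^\pm$ is real and supported on a half-line, so its odd part carries half of its squared norm. Thus $\|A_m^\pm\|_2^2=2\|\Img A_m^\pm\|_2^2\to0$, which contradicts $\|d_m\|_2=1$. \qed

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:band}(b)}\label{app:lower}

\noindent\emph{Step 1: a family with almost zero first derivative.}
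Choose $\omega\in\pi/2+2\pi\mathbb Z$ with $K_0\log n\le\omega<K_0\log n+2\pi$, where $K_0$ is a large constant. Let $a=\omega^{-2}$, and let $F_0$ be the distribution function of $f_0$. For $|\beta|\le n^{-1/6}$ and large $n$, define
\begin{gather*}
\lambda_*(r)\propto\lambda_0(r)(1+2a\cos\omega r),\qquad
F_\beta(z)=F_0(z+\beta\omega^{-1}\sin\omega z),\\
h_\beta(x)=x-a\beta\omega^{-1}\sin\omega x .
\end{gather*}
First take $\bm\mu=\bm0$. A cluster of size $m\le M$ has density
\[
\Pi_\beta(x_1,\dots,x_m)=\int\prod_{v=1}^m q_\beta(x_v,r)\,\lambda_*(r)\,dr,\qquad
q_\beta(x,r)=\partial_xF_\beta(h_\beta(x)-r).
\]
Let $\Pi$ be the corresponding density under $\theta_0$ and the identity scale. With $y=h_\beta(x)-r$,
\[
q_\beta(x,r)=f_0(y+\beta\omega^{-1}\sin\omega y)\,(1+\beta\cos\omega y)\,(1-a\beta\cos\omega x).
\]
The $\beta$-derivatives of $\omega y$ are bounded, and $|f_0^{(j)}|\le Cf_0$ for $j\le3$. Hence
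\begin{equation}\label{eq:deriv}
\Pi_\beta\ge c\,\Pi,\qquad|\partial_\beta^j\Pi_\beta|\le C\,\Pi\quad(j\le3),
\end{equation}
with constants depending only on $M$. At $\beta=0$,
\[
\partial_\beta q_\beta(x,r)=\omega^{-1}f_0'(x-r)\{\sin\omega(x-r)-a\sin\omega x\}
+f_0(x-r)\{\cos\omega(x-r)-a\cos\omega x\}.
\]
When either expression in braces is multiplied by $1+2a\cos\omega r$, the terms that are constant in $r$ cancel. What remains is a combination of $e^{\pm i\omega r}$ and $e^{\pm2i\omega r}$ with bounded coefficients.

In a fixed strip about the real axis, $f_0$ and $\lambda_0$ are analytic, with $|f_0(z)|+|f_0'(z)|\le Cf_0(\operatorname{Re}z)$ and $|\lambda_0(z)|\le C\lambda_0(\operatorname{Re}z)$. Shifting the contour in $r$ gains a factor $e^{-c\omega}$ in each oscillating integral. This also applies to the normalizing constant of $\lambda_*$. Therefore
\[
|\Pi_0-\Pi|+\big|\partial_\beta\Pi_\beta|_{\beta=0}\big|\le Ce^{-c\omega}\Pi .
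\]
Choose $K_0$ so that the factors $e^{-c\omega}$, here and below, are at most $n^{-2}$. Apply Taylor's theorem with \eqref{eq:deriv}. The quadratic terms cancel in $\Pi_\beta-\Pi_{-\beta}$, so
\begin{equation}\label{eq:close}
|\Pi_\beta-\Pi_{-\beta}|\le C(|\beta|^3+n^{-2})\,\Pi,\qquad
|\Pi_\beta-\Pi|\le C(\beta^2+n^{-2})\,\Pi .
\end{equation}

If $\bm\nu\ne\bm0$, take $\bm\mu=u_n\bm\nu$, where $u_n\in(2\pi/\omega)\mathbb Z$ and $u_n\to A/(2\max|\nu_{jl}|)$. Then $h_\beta(x)-\mu_{jl}=h_\beta(x-\mu_{jl})$. The observations are only translated, by amounts that do not depend on $\beta$, so the distance between the models $\beta$ and $-\beta$ is unchanged.

\medskip\noindent\emph{Step 2: membership in the class.}
In the definition of $F_\beta$, replace $\sin\omega z$ by $\kappa(z/\omega)\sin\omega z$. Here $\kappa$ is a fixed smooth even function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. This changes each error law by $O(e^{-c\omega})$ in total variation, and the law of the whole sample by $O(1/n)$.

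The second derivative of the new log-density is bounded by $Ce^{-c|z|}+C|\beta|\omega^21\{|z|\le2\omega\}$. This is at most $C/(1+z^2)$, because $|\beta|\omega^4\to0$. The other two bounds in Assumption \ref{as:class}(b) are inherited from $f_0$ up to constants. Assumption \ref{as:class}(a) holds because $a\omega^2=1$. For large $n$, these bounds hold with absolute constants.

It remains to normalize the quartiles. Take $|\beta|=c_1n^{-1/6}$ or $|\beta|=c_1n^{-1/4}$, with $0<c_1\le1$, and put $\varepsilon=a\beta/\omega=\beta\omega^{-3}$. Then $\beta^2+n^{-2}=o(|\varepsilon|)$. By \eqref{eq:close} with $m=1$, the observed upper quartile in cell $(1,1)$ is $1+o(|\varepsilon|)$. Since $\sin\omega=1$ and the distributions are symmetric, the latent quartiles are $\pm b_\beta$, where
\[
b_\beta=1-\varepsilon+o(|\varepsilon|).
\]
Divide the scale, the fixed effects, the random effect and the errors by $b_\beta$. The law of the data is unchanged, and for large $n$ Assumption \ref{as:class} holds with an absolute constant $B_0$.

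Choose $x_n\in[1/4,1/2]$ with $\sin\omega x_n=-1$. The normalized scale at $x_n$ and the normalized effects are
\begin{equation}\label{eq:sep}
h_\beta(x_n)/b_\beta=x_n+(1+x_n)\varepsilon+o(|\varepsilon|),\qquad
\bm\mu/b_\beta=\{1+\varepsilon+o(|\varepsilon|)\}\bm\mu .
\end{equation}

\medskip\noindent\emph{Step 3: two-point bounds.}
Compare $\beta=c_1n^{-1/6}$ with $-\beta$. By \eqref{eq:deriv} and \eqref{eq:close}, before the modification of Step 2 the $\chi^2$ divergence for one cluster is at most $C(c_1^6/n+n^{-4})$. There are at most $N_0n$ independent clusters. For small $c_1$ and large $n$, the total variation distance between the two modified models is thus at most $1/3$.

By \eqref{eq:sep}, their scales differ at $x_n$ by at least $c\,n^{-1/6}(\log n)^{-3}$, and both latent values lie in $[-1,1]$. Their effects differ by the same order if $\bm\nu\ne\bm0$. The events that an estimator errs by less than half this separation are disjoint for the two models. One of the two error probabilities is therefore at least $(1-1/3)/2=1/3$. This proves Theorem \ref{thm:lower}.

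For Theorem \ref{thm:band}(b), take $\bm\mu=\bm0$ and compare $\beta=c_1n^{-1/4}$ with the logistic--normal model. By the second bound in \eqref{eq:close}, the total variation distance is at most $1/2-\alpha$ for small $c_1$ and large $n$. Under the logistic--normal model, a valid band at $x_n$ then contains both $x_n$ and $h_\beta(x_n)/b_\beta$ with probability at least $1-2\alpha-(1/2-\alpha)=1/2-\alpha$. The stated width follows from \eqref{eq:sep}.

Finally, at $\beta=0$ the total variation distance from the logistic--normal model tends to zero and $b_0=1+O(n^{-2})$, while $\lambda_*(0)-\lambda_0(0)$ is of order $(\log n)^{-2}$. This proves the statement about $\lambda$ that follows Theorem \ref{thm:lower}. \qed

\end{document}
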